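\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ws}{\mathbf{W}_s(R)}
\newcommand{\Hs}{\mathbf{H}^0_s(R)}
\newcommand{\PU}{\Phi_U}
\newcommand{\hPZ}{\hat\Phi_Z}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{One-sided atomic deconvolution and the capacity of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In atomic deconvolution one observes copies of $Z=U+AX$, where $U$ is a noise and $A$ a Bernoulli variable, and one estimates $p=\mathbb P(A=0)$. In flow cytometry $X$ is an added fluorescence, so $X\ge 0$, but the known minimax rates ignore this. We determine what the sign is worth. If the density of $X$ has an $s$-th derivative of $\mathbb L^2(0,\infty)$ norm at most $R$, then for every bounded noise density and every sample size $n$ the minimax quadratic risk is at most
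$$(2s+1)\Bigl(\frac{(2s)!}{s!}\Bigr)^2R^2\,\Lambda_n^{-(2s+1)},$$
where $\Lambda_n$ is Shannon's capacity integral for the noise. For regular noise with a polynomial left tail this bound has the right order. It is asymptotically exact, constant included, if moreover the characteristic function decays rapidly. For Gaussian noise the sign cubes the minimax rate, from $(\log n)^{-(2s+1)/2}$ to $(\log n)^{-3(2s+1)/2}$. It gains a power of $n$ for Gamma noise and leaves the rate unchanged for Laplace noise.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Costa, Gadat, Gonnord and Risser \cite{CGGR} describe the output of a flow cytometer by an atomic deconvolution model. Each cell has a natural fluorescence, and the cells that carry a given marker receive a further contribution from a fluorescent antibody. The main unknown is the proportion of cells without the marker.

An antibody can only add light. Biologists rely on this when they count the cells above a threshold, and all the signals simulated in \cite{CGGR} are nonnegative. Yet the estimator of \cite{CGGR}, and the lower bound against which it is judged, treat positive and negative contributions alike. We therefore ask: \emph{how much more accurately can the proportion be estimated once the sign of the signal is known?}

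Without the sign, the accuracy depends on the width of the frequency band in which the signal exceeds the sampling error. We show that with the sign, each frequency counts in proportion to the logarithm of its signal-to-noise ratio, as it does in Shannon's formula.

\subsection{Model}
We observe $n$ independent copies $Z_1,\dots,Z_n$ of
\begin{equation}\label{eq:model}
Z=U+AX,\qquad X\ge 0,
\end{equation}
with $U,A,X$ independent.
\begin{itemize}
\item The noise $U$ has a bounded density $g$. It is known, except in Theorem \ref{theo:super}(iii).
\item The variable $A$ takes the values $0$ and $1$, and $p=\mathbb P(A=0)$ is to be estimated.
\item The signal $X$ has an unknown density $f$ on $(0,\infty)$.
\end{itemize}
The law of $AX$ is $\mu=p\delta_0+(1-p)f$. For a class $\mathbf F$ of densities, the minimax risk is
$$\cR_n(\mathbf F):=\inf_{\hat p}\ \sup_{p\in[0,1],\,f\in\mathbf F}\E(\hat p-p)^2 .$$

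\subsection{Earlier work on atoms and sign constraints}
The model without a sign constraint comes from \cite{vEGS}. For Sobolev smoothness $s$, Gugushvili, van Es and Spreij \cite{GvES} obtain the rate $n^{-(2s+1)/(2s+2\nu)}$ when the noise is ordinary smooth of order $\nu$, and $(\log n)^{-(2s+1)/\gamma}$ when it is supersmooth of order $\gamma$. They prove optimality in the ordinary smooth and Gaussian cases. The first rate is reached adaptively, up to a logarithm, in \cite{CGGR}. Cai and Jin \cite{CJ} solve a related two-sided Gaussian problem in multiple testing.

Two papers are closest to our question. Lee et al.\ \cite{LHS} build sieve estimators for mixtures with atoms that respect the boundary of the support; we know of no minimax theory for that setting. Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} estimate the \emph{location} of the smallest mean in a Gaussian model with one-sided contamination. Using Chebyshev polynomials and the empirical Laplace transform, they find a factor $(\log n)^{-3/2}$ where two-sided problems have $(\log n)^{-1/2}$. Our Gaussian rate reflects the same phenomenon. Their argument is specific to Gaussian noise and gives rates up to constants.

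Our method comes from causal filtering. The case $s=0$ of Proposition \ref{prop:energy} is the dual form of the Yovits--Jackson formula \cite{YJ}; see \cite{Sny,MZ} for extensions of that formula. We have not found the sharp inequality for $s\ge1$, or its use in deconvolution, in the literature. Deriving a linear estimator from an extremal perturbation is an idea of Donoho \cite{Don}. That two hypotheses can give an exact constant when the bias dominates is known from Butucea and Tsybakov \cite{BT}.

\subsection{Main assumptions}
We write $\Phi_\mu(t)=\int e^{itx}d\mu(x)$, and likewise for functions and random variables. The empirical characteristic function is $\hPZ(t)=n^{-1}\sum_j e^{itZ_j}$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. We use two classes of signals.
\begin{itemize}
\item For an integer $s\ge1$, $\Ws$ is the set of densities in the Sobolev space $W^{s,2}(0,\infty)$ with $\int_0^\infty (f^{(s)})^2\le R^2$. These need not vanish at the origin.
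\item For a real $s>0$, $\Hs$ is the set of densities that vanish on $(-\infty,0)$ and satisfy $\int|\Phi_f(t)|^2(1+|t|^{2s})dt\le R^2$. This is the class of \cite{GvES,CGGR} with the sign constraint added.
\end{itemize}
For integer $s$ we have $\Hs\subset\Ws$. We define the \emph{capacity} of the noise by
\begin{equation}\label{eq:cap}
\Lambda_n:=\frac1{2\pi}\int_\R\log\bigl(1+S_n(t)\bigr)dt,\qquad S_n(t):=\frac{nR^2|\PU(t)|^2}{\|g\|_\infty|t|^{2s}} .
\end{equation}
The general upper bound needs nothing more. The other results use one of two conditions.

\medskip\noindent
$(\mathbf S)$ \emph{Supersmooth noise.} For some $b,\gamma>0$, $\log|\PU(t)|\sim-bt^\gamma$ as $t\to+\infty$.

\medskip\noindent
$(\mathbf A)$ \emph{Regular noise with a polynomial left tail.} There are an integer $k\ge1$ and a continuous nonincreasing function $\omega:[1,\infty)\to(0,\infty)$ such that:
\begin{itemize}
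\item $g(-x)\ge cx^{-2k}$ for all $x\ge x_0$, where $c,x_0>0$;
\item $\PU$ is $C^k$ on $[1,\infty)$, where $|\PU^{(j)}|\le\omega$ for $0\le j\le k$;
\item $\theta:=\limsup_{t\to\infty}\omega(2t)/\omega(t)<2^{-1/2}$;
\item either $|\PU(t)|\ge c\,\omega(t)$ for large $t$, or $(\mathbf S)$ holds and $\log\omega(t)\sim-bt^\gamma$.
\end{itemize}
Condition $(\mathbf A)$ holds with $\theta=0$ for the Student laws, the symmetric stable laws of index less than $2$, and the sum of independent Gaussian and Cauchy variables. It holds with $\theta=1/4$ for a mixture of a Laplace and a Cauchy law.

If $|\PU(t)|\asymp|t|^{-\nu}$ at infinity, then $\Lambda_n\asymp n^{1/(2s+2\nu)}$. Under $(\mathbf S)$, Appendix \ref{app:cap} shows that
\begin{equation}\label{eq:capS}
\Lambda_n\sim\frac{\gamma\,(2b)^{-1/\gamma}}{\pi(\gamma+1)}\,(\log n)^{1+1/\gamma}.
\end{equation}

\subsection{Main results}
For an integer $s\ge0$ let
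$$c_s:=(2s+1)\Bigl(\frac{(2s)!}{s!}\Bigr)^2,\qquad\text{so that } c_0=1,\ c_1=12,\ c_2=720 .$$

\begin{theo}[Capacity bound]\label{theo:upper}
For every bounded density $g$, every $n\ge1$ and every $R>0$,
$$\cR_n(\Ws)\le c_sR^2\Lambda_n^{-(2s+1)}\qquad\text{and}\qquad \cR_n(\Hs)\le 8\,(2\lceil s\rceil^2)^{2s}R^2\Lambda_n^{-(2s+1)} .$$
\end{theo}

The estimators are explicit and linear, and $\PU$ is allowed to vanish. The next result shows in particular that $c_s$ cannot be lowered.

\begin{theo}[Optimality and exact risk]\label{theo:exact}
Assume $(\mathbf A)$. Then $\cR_n\asymp\Lambda_n^{-(2s+1)}$ on both classes. If $\theta=0$, then
$$\cR_n(\Ws)=(1+o(1))\,c_sR^2\Lambda_n^{-(2s+1)} .$$
\end{theo}

For standard Cauchy noise, for instance, $\cR_n(\mathbf W_1(R))\sim768\pi^3R^2(\log n)^{-6}$. For supersmooth noise the rate does not require a heavy tail, and it can be reached without knowing the smoothness, or without knowing the noise.

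\begin{theo}[Supersmooth noise]\label{theo:super}
Assume $(\mathbf S)$.
\begin{enumerate}
\item[(i)] If $\E|U|^a<\infty$ for some $a>0$, then $\cR_n\asymp(\log n)^{-(2s+1)(1+1/\gamma)}$ on both classes.
\item[(ii)] For each integer $k\ge 1$, a single estimator attains this rate on all the classes $\Hs$ with $0<s\le k$ and $R>0$.
\item[(iii)] Suppose that $g$ is unknown and that an independent calibration sample of $n$ copies of $U$ is observed. An estimator built from the two samples and from $(s,R)$ has maximal risk at most $(1+o(1))c_sR^2\Lambda_n^{-(2s+1)}$ on $\Ws$.
\end{enumerate}
\end{theo}

For ordinary smooth noise, the tail condition in Theorem \ref{theo:exact} cannot simply be dropped. The Gamma noise simulated in \cite{CGGR} shows this.

\begin{theo}[Gamma and Laplace noise]\label{theo:gamma}
On both classes, $\cR_n\asymp n^{-(2s+1)/(2s+1+\nu)}$ if $U\sim Gamma(\nu,1)$ with $\nu\ge1$, and $\cR_n\asymp n^{-(2s+1)/(2s+4)}$ if $g(z)=e^{-|z|}/2$.
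\end{theo}

The table compares these rates with those of \cite{GvES}, whose Cauchy rate is stated there as an upper bound. The last two laws have the same modulus $|\PU(t)|=(1+t^2)^{-1}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Noise & $X$ of either sign & $X\ge0$\\\hline
Gaussian & $(\log n)^{-(2s+1)/2}$ & $(\log n)^{-3(2s+1)/2}$\\
Cauchy & $(\log n)^{-(2s+1)}$ & $(\log n)^{-2(2s+1)}$\\
Laplace & $n^{-(2s+1)/(2s+4)}$ & $n^{-(2s+1)/(2s+4)}$\\
$Gamma(2,1)$ & $n^{-(2s+1)/(2s+4)}$ & $n^{-(2s+1)/(2s+3)}$
\end{tabular}
\end{center}
For purely Gaussian noise we obtain the rate and an upper bound on the constant. We do not determine the exact constant in that case.

Section \ref{sec:upper} constructs the estimators, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:gamma} treats Gamma and Laplace noise.

\section{Estimation of $p$}\label{sec:upper}

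\subsection{An energy identity}
For functions of the frequency we set $\langle w,\tilde w\rangle=\frac1{2\pi}\int w\overline{\tilde w}$ and $\|w\|^2=\langle w,w\rangle$, so that $\|\Phi_\psi\|=\|\psi\|_2$. Let $\cH=\{\Phi_\psi:\psi\in\mathbb L^2(0,\infty)\}$ be the Hardy space of the upper half-plane, and let $\Pi$ be the orthogonal projection onto it. Recall that $\cH$ is stable under multiplication by bounded analytic functions of that half-plane.

A \emph{profile} is an even, nonnegative, nonzero function $\ell\in C_c^\infty(\R)$. We attach to it
$$d\sigma(t):=\frac{\ell(t)}{2\pi}dt,\qquad \lambda:=\sigma(\R),\qquad \phi(z):=i\int\frac{d\sigma(t)}{z-t}\quad(\operatorname{Im}z>0),$$
and we call $\lambda$ its \emph{mass}. If $w\in C_c^\infty$ has inverse Fourier transform $\check w$, then
$$\frac i{2\pi}\int\frac{w(t)}{z-t}dt=\int_0^\infty e^{izx}\check w(x)dx .$$
This function is bounded and analytic, and its boundary value is $\Pi w$. Hence, on the real line, $\phi=\Pi\ell$ and $2\operatorname{Re}\phi=\ell$. For a polynomial $P$ we also get
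\begin{equation}\label{eq:D}
\phi P=DP+\Pi(\ell P),\qquad DP(z):=i\int\frac{P(z)-P(t)}{z-t}d\sigma(t).
\end{equation}
The operator $D$ kills constants. On other polynomials it lowers the degree by one and multiplies the leading coefficient by $i\lambda$.

For an integer $s\ge0$, let $\cE_s$ be the space of functions $m=P+h$, where $P$ is a complex polynomial of degree at most $s$ and $h\in\cH$. The decomposition is unique. We write $\lc(m)$ for the coefficient of $t^s$ in $P$, and define the Hermitian form
$$J(m,\tilde m):=\langle h,\tilde h\rangle+\frac1{2\pi}\int(e^\ell-1)\,m\,\overline{\tilde m}.$$

\begin{pro}\label{prop:energy}
Let $m=P+h\in\cE_s$. For real $v$ we have $e^{v\phi}m=P_v+h_v$ with $P_v=e^{vD}P$ and $h_v\in\cH$. Moreover
\begin{equation}\label{eq:energy}
J(m,m)=\|h_1\|^2+Q(P),\qquad Q(P):=\int_0^1\!\!\int|P_v|^2d\sigma\,dv\ \ge\ \frac{\lambda^{2s+1}}{c_s}|\lc(m)|^2 .
\end{equation}
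\end{pro}

\begin{proof}
\step{Step 1: the identity.}
By \eqref{eq:D}, multiplication by $\phi$ acts on $\cE_s$ as the bounded operator $(P,h)\mapsto(DP,\phi h+\Pi(\ell P))$. Its exponential gives the first claim, together with $\partial_vh_v=\phi h_v+\Pi(\ell P_v)$. Since $h_v\in\cH$, the projection can be dropped in a scalar product with $h_v$. Using $2\operatorname{Re}\phi=\ell$, we obtain
$$\partial_v\|h_v\|^2=\int\bigl(|h_v|^2+2\operatorname{Re}(P_v\overline{h_v})\bigr)d\sigma=\int\bigl(e^{v\ell}|m|^2-|P_v|^2\bigr)d\sigma .$$
We integrate over $v\in[0,1]$. As $\int_0^1\ell e^{v\ell}dv=e^\ell-1$, the identity follows.

\step{Step 2: the inequality.}
The function $F(v)=\int P_v\,d\sigma$ is a polynomial of degree at most $s$, and $F^{(s)}=\int D^sP\,d\sigma=i^s\lambda^{s+1}\lc(m)$. By the Cauchy--Schwarz inequality, $Q(P)\ge\lambda^{-1}\int_0^1|F|^2$. Consider the Legendre polynomial
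\begin{equation}\label{eq:leg}
\cL(v):=\frac1{(2s)!}\frac{d^s}{dv^s}\bigl[v^s(v-1)^s\bigr],
\end{equation}
for which $\cL^{(s)}=1$. Integrating by parts $s$ times shows that $\cL$ is orthogonal on $[0,1]$ to the polynomials of lower degree, and that
$$\int_0^1\cL^2=\frac1{(2s)!}\int_0^1v^s(1-v)^sdv=\frac1{c_s}.$$
Since $F-F^{(s)}\cL$ has degree less than $s$, we get $\int_0^1|F|^2\ge|F^{(s)}|^2/c_s$.
\end{proof}

The form $Q$ is positive definite. Let $P_*$ minimise it among monic polynomials of degree $s$, and set
$$m_*:=e^{-\phi}\,(e^DP_*)=P_*+h_*,\qquad J_*:=Q(P_*).$$
As $e^\phi m_*$ is a polynomial, \eqref{eq:energy} shows that $m_*$ minimises $J(m,m)$ under the constraint $\lc(m)=1$, with minimum $J_*$. It is therefore $J$-orthogonal to the kernel of $\lc$, which gives
\begin{equation}\label{eq:repro}
J(m,m_*)=J_*\lc(m)\quad\text{for all }m\in\cE_s,\qquad J_*\ge\lambda^{2s+1}/c_s .
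\end{equation}
For $s=0$ we have $m_*=e^{-\phi}$ and $J_*=\lambda$. For $s=1$ we have $m_*=(t+i\lambda/2)e^{-\phi}$ and $J_*=\lambda^3/12+\int t^2d\sigma$.

\subsection{Proof of Theorem \ref{theo:upper}}
Fix a profile supported in $\{\PU\neq0\}$ with $e^\ell-1\le S_n$. The function $S_n$ is even and continuous away from $0$, so the masses of these profiles have supremum $\Lambda_n$. It is thus enough to prove both bounds with $\lambda$ in place of $\Lambda_n$. The estimators below may be replaced by their real parts, which cannot increase the risk.

The density of $Z$ is bounded by $\|g\|_\infty$. By the Parseval identity, for $w\in\mathbb L^1\cap\mathbb L^2$,
\begin{equation}\label{eq:var}
\mathbb V\Bigl(\frac1{2\pi}\int w\,\hPZ\Bigr)\le\frac{\|g\|_\infty}n\|w\|^2 .
\end{equation}

\paragraph{The class $\Ws$.}
Define
$$\hat p:=\frac1{2\pi J_*}\int K(t)\frac{\hPZ(t)}{\PU(t)}dt,\qquad K(t):=t^s\,\overline{m_*(t)}\,(e^{\ell(t)}-1).$$
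Iterating $t\Phi_f=if(0)+i\Phi_{f'}$ shows that $m=t^s\Phi_\mu$ belongs to $\cE_s$, with $\lc(m)=p$ and $h=i^s(1-p)\Phi_{f^{(s)}}$. Since $\E\hPZ=\PU\Phi_\mu$, Equation \eqref{eq:repro} reads $pJ_*=\langle h,h_*\rangle+J_*\E\hat p$. The squared bias is therefore at most $R^2\|h_*\|^2/J_*^2$.

The condition $e^\ell-1\le S_n$ gives $|K/\PU|^2\le nR^2\|g\|_\infty^{-1}(e^\ell-1)|m_*|^2$. With \eqref{eq:var}, we conclude that
$$\E|\hat p-p|^2\le\frac{R^2}{J_*^2}\Bigl(\|h_*\|^2+\frac1{2\pi}\int(e^\ell-1)|m_*|^2\Bigr)=\frac{R^2}{J_*}\le c_sR^2\lambda^{-(2s+1)} .$$

\paragraph{The class $\Hs$.}
Let $k\ge s$ be an integer. For $\alpha>0$ the function $\beta_\alpha(t)=(t/(t+i\alpha))^k$ is bounded and analytic in the upper half-plane. On the real line $|\beta_\alpha-1|\le k\alpha/|t+i\alpha|$, and so
\begin{equation}\label{eq:beta}
|\beta_\alpha(t)|\le\min\bigl(1,|t/\alpha|^s\bigr),\qquad\|\beta_\alpha-1\|^2\le k^2\alpha/2 .
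\end{equation}
Take $\alpha=\lambda/(2k^2)$ and define
\begin{equation}\label{eq:pcheck}
\check p:=\Bigl(\int K\Bigr)^{-1}\int K(t)\frac{\hPZ(t)}{\PU(t)}dt,\qquad K:=\beta_\alpha\,\overline{e^{-\phi}}\,(e^\ell-1).
\end{equation}
We use \eqref{eq:repro} in $\cE_0$, where $h_*=e^{-\phi}-1$ and $\|h_*\|^2\le J_*=\lambda$. The choices $m=\beta_\alpha$ and $m=\beta_\alpha\Phi_f\in\cH$ yield
$$\Bigl|\frac1{2\pi}\int K\Bigr|=|\lambda-\langle\beta_\alpha-1,h_*\rangle|\ge\frac\lambda2,\qquad\Bigl|\frac1{2\pi}\int K\Phi_f\Bigr|=|\langle\beta_\alpha\Phi_f,h_*\rangle|\le R\alpha^{-s}\sqrt\lambda .$$
These two bounds control the bias. For the variance we use \eqref{eq:var} and $|K|^2\le|\beta_\alpha|^2\ell\,(e^\ell-1)$. Altogether,
\begin{equation}\label{eq:riskH}
\E|\check p-p|^2\le\frac{4R^2}{\alpha^{2s}\lambda}+\frac{4\|g\|_\infty}{n\lambda}\sup_{\ell>0}\frac{|\beta_\alpha|^2(e^\ell-1)}{|\PU|^2}.
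\end{equation}
By \eqref{eq:beta} and $e^\ell-1\le S_n$, the second term is at most the first. The choice $k=\lceil s\rceil$ ends the proof.\hfill$\square$

\begin{rem}
The estimator \eqref{eq:pcheck} has the same form as those of \cite{GvES,CGGR}, but their kernel is real. Ours is $K=2\beta_\alpha\sinh(\ell/2)\,e^{i\operatorname{Im}\phi}$, and $\operatorname{Im}\phi$ is the Hilbert transform of $\ell/2$.

The phase matters most when $\PU$ has compact support. Then $\Lambda_n\asymp\log n$, and Theorem \ref{theo:upper} gives the rate $(\log n)^{-(2s+1)}$. Without the sign, $p$ is not even identifiable. Indeed, if $0<p<1$ and $f$ is a Cauchy density, one may add to $\mu$ a small multiple of $\delta_0-w$, where $w$ is a real Schwartz function with $\Phi_w=1$ on the support of $\PU$.
\end{rem}

\subsection{Adaptation and unknown noise}

\paragraph{Proof of Theorem \ref{theo:super}(ii).}
In \eqref{eq:pcheck}, take a profile with $e^\ell-1\le\sqrt n|\PU|^2$ whose mass is at least half of $\frac1{2\pi}\int\log(1+\sqrt n|\PU|^2)$. This choice involves neither $s$ nor $R$, and $\lambda\asymp(\log n)^{1+1/\gamma}$ by Appendix \ref{app:cap}. The derivation of \eqref{eq:riskH} did not use $S_n$. Its first term is of order $\lambda^{-(2s+1)}$, and its second term is $O(n^{-1/2})$.\hfill$\square$

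\paragraph{Proof of Theorem \ref{theo:super}(iii).}
Let $\hat\Phi_U$ be the empirical characteristic function of the calibration sample. Let $\|\cdot\|_C$ be the $\mathbb L^2$ norm for the Cauchy law $dt/(\pi(1+t^2))$, and put $r_n=n^{-1/2}\log n$. Call a law $\mu'=p'\delta_0+(1-p')f'$ \emph{feasible} if $f'\in\Ws$ and $\|\hPZ-\hat\Phi_U\Phi_{\mu'}\|_C<2r_n$. Let $I$ be the set of the corresponding $p'$. The estimator is $(\inf I+\sup I)/2$, or $0$ if $I$ is empty. It is measurable, since both extrema can be taken over a countable set of laws that is dense in total variation.

The variables $\|\hPZ-\Phi_Z\|_C$ and $\|\hat\Phi_U-\PU\|_C$ have mean at most $n^{-1/2}$, and one observation changes them by at most $2/n$. By the bounded differences inequality \cite[Theorem 6.2]{BLM}, both are smaller than $r_n$ outside an event of probability at most $2e^{-(\log n-1)^2/2}$. This event contributes a negligible amount to the risk.

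On its complement, $p\in I$, and any two feasible laws satisfy $\|\PU(\Phi_{\mu'}-\Phi_{\mu''})\|_C\le8r_n$. Apply Proposition \ref{prop:energy} to $m=t^s(\Phi_{\mu'}-\Phi_{\mu''})$, with any profile such that
$$e^\ell-1\le\frac{2|\PU|^2}{r_n^2\,t^{2s}(1+t^2)\log n}.$$
We get $(p'-p'')^2\le c_s(4R^2+64/\log n)\lambda^{-(2s+1)}$. By Appendix \ref{app:cap}, we can choose $\lambda\sim\Lambda_n$. The error of the estimator is at most half the diameter of $I$, and the claim follows.\hfill$\square$

\section{Lower bounds}\label{sec:lower}

\subsection{Construction of two hypotheses}
Fix $\xi\in(0,1]$ and an even smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-1-\xi,1+\xi]}$. We use profiles of the form
\begin{equation}\label{eq:layer}
\ell_n(t)=\int\chi(t/y)\,d\tau_n(y),
\end{equation}
where $\tau_n$ is a finite positive measure on an interval $[1,T_n]$. Their masses $\lambda_n$ satisfy
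\begin{equation}\label{eq:mass}
\int y\,d\tau_n\le\pi\lambda_n\le(1+\xi)\int y\,d\tau_n .
\end{equation}
We write $F_{[y]}(x)=yF(yx)$. If $|\Phi_F(t)|\le C(1+|t|)^{-N}$ with $N>s+1/2$, then
\begin{equation}\label{eq:dil}
\int|\Phi_{F_{[y]}}(t)|^2(1+|t|^{2s})dt\le C'(y+y^{2s+1})\qquad\text{for all }y>0 .
\end{equation}

\begin{pro}\label{prop:hyp}
Assume that $\lambda_n\to\infty$ and $T_n=O(\lambda_n)$. Let $k\ge1$, and let $\mathbf F$ be either class. For all sufficiently small $\kappa>0$ and all large $n$, there are laws $\mu_\pm=p_\pm\delta_0+(1-p_\pm)f_\pm$ with $f_\pm\in\mathbf F$ such that
$$\mu_+-\mu_-=2\varepsilon_n\rho_n,\qquad\varepsilon_n=\kappa\lambda_n^{-s-1/2},\qquad\rho_n(\{0\})=1,$$
and, with constants independent of $n$ and $\kappa$:
\begin{enumerate}
\item[(a)] $|\Phi_{\rho_n}^{(j)}|\le Ce^{-\ell_n/2}$ on $\R$ for $0\le j\le k$;
\item[(b)] $\int(1+\sqrt x)\,d|\rho_n|(x)\le C$;
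\item[(c)] $\mu_++\mu_-$ has density at least $cx^{-2}$ on $[1,\infty)$.
\end{enumerate}
If $T_n=o(\lambda_n)$ and $\mathbf F=\Ws$, the same holds for every $\kappa<R\sqrt{c_s}$, with constants that may depend on $\kappa$.
\end{pro}

\begin{proof}
\step{Step 1: the rescaled perturbation.}
Let $\phi_n(z)=\phi(\lambda_nz)$, where $\phi$ is attached to $\ell_n$. Then
\begin{equation}\label{eq:phin}
\phi_n(z)=i\int\frac{d\sigma_n(t)}{z-t}
\end{equation}
for a probability measure $\sigma_n$ on $[-2T_n/\lambda_n,2T_n/\lambda_n]$.

Each derivative of $\Pi\chi$ is bounded, because $\check\chi$ decreases rapidly. The Cauchy integral, used for $|t|\ge3$, then gives $|(\Pi\chi)^{(j)}(t)|\le C_j|t|^{-j-1}$ for all real $t\ne0$. By \eqref{eq:layer} and \eqref{eq:mass}, we also have $|\phi_n^{(j)}(t)|\le \pi C_j|t|^{-j-1}$. Hence, for $j\ge1$,
$$|(e^{-\phi_n})^{(j)}(t)|\le C\bigl(|t|^{-2j}+|t|^{-j-1}\bigr)|e^{-\phi_n(t)}| .$$

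Let $r=2k+2$. Fix a rational function $B$ with all its poles in the open lower half-plane and a zero of order at least $r$ at $0$, such that $B(\infty)=1$ and $B(-t)=\overline{B(t)}$. Set $M_n=Be^{-\phi_n}$. The Leibniz formula gives, on $\R$,
\begin{equation}\label{eq:M}
|M_n|\le C|e^{-\phi_n}|,\qquad|M_n^{(j)}(t)|\le C(1+|t|)^{-j-1}|e^{-\phi_n(t)}|\quad(1\le j\le k+1).
\end{equation}

\step{Step 2: bounds in the space variable.}
The functions $M_n$ are uniformly bounded in the upper half-plane, where $\operatorname{Re}\phi_n\ge0$. By \eqref{eq:phin}, they are also analytic and uniformly bounded outside a fixed disc, and $M_n(\infty)=1$. For each integer $j\ge0$, Cauchy's estimates for the Laurent series therefore give
\begin{equation}\label{eq:laurent}
z^jM_n(z)=P_{n,j}(z)+h_{n,j}(z),\qquad|h_{n,j}(z)|\le\frac{C_j}{1+|z|}\quad(\operatorname{Im}z\ge0),
\end{equation}
with $P_{n,j}$ a polynomial. In particular $h_{n,j}\in\cH$.

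Thus $M_n=1+\Phi_{\psi_n}$ for a real function $\psi_n$ on $(0,\infty)$. Polynomials are Fourier transforms of distributions supported at $0$, so on $(0,\infty)$ we have $\|\psi_n^{(j)}\|_2=\|h_{n,j}\|\le C_j$. The cases $j=0,1$ show that $\psi_n$ is uniformly bounded. So is $x^2\psi_n(x)$, since $\int|M_n''|\le C$ by \eqref{eq:M}. Therefore
$$|\psi_n|\le Cu,\qquad u(x):=(1+x)^{-2}\mathbf 1_{x>0}.$$
Note that $u$ is a probability density, and that $\delta_0+\psi_n$ has total mass $M_n(0)=0$.

\step{Step 3: small $\kappa$.}
It suffices to treat $\Hs$, the smaller class. Take $B(z)=(z/(z+i))^r$ and an integer $N>s+1/2$. Let $\tilde\psi_n=-(-\psi_n)^{*N}$ and $\tilde u=u^{*N}$. Then $|\tilde\psi_n|\le C_0\tilde u$, and the Fourier transforms of both functions are bounded by $C(1+|t|)^{-N}$. For a fixed $\eta\in(0,1)$, set
$$\rho_n=\delta_0+(\tilde\psi_n)_{[\lambda_n]},\qquad\mu_\pm=\tfrac12\delta_0+\bigl(\tfrac12-C_0\varepsilon_n\bigr)\tilde u_{[\eta]}+C_0\varepsilon_n\tilde u_{[\lambda_n]}\pm\varepsilon_n\rho_n .$$
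The function $\Phi_{\rho_n}(\lambda_nt)=1-(1-M_n(t))^N$ is the product of $M_n$ and a polynomial in $M_n$. So $\rho_n$ has total mass $0$, and $\mu_\pm$ are probability laws for large $n$. Property (a) follows from \eqref{eq:M}, because $|e^{-\phi_n(t/\lambda_n)}|=e^{-\ell_n(t)/2}$.

By \eqref{eq:dil}, the Sobolev norms of $f_\pm$ are at most $C(\sqrt\eta+\kappa)$, which is below $R$ for small $\eta$ and $\kappa$. Property (b) holds since $\int\sqrt x\,\tilde u<\infty$. Property (c) follows from $\tilde u(x)\ge u(x)\,u^{*(N-1)}([0,x])$.

\step{Step 4: the sharp value of $\kappa$.}
Assume that $T_n=o(\lambda_n)$ and $\mathbf F=\Ws$. With $\cL$ as in \eqref{eq:leg} and $\eta\in(0,1)$, put
$$P(z)=i^s\sum_{j=0}^s\cL^{(j)}(1)(-iz)^j,\qquad B(z)=\frac{P(z)}{z^s}\Bigl(\frac z{z+i\eta}\Bigr)^{r+s}.$$
The polynomial $P$ is monic, and $B$ meets the requirements of Step 1. Repeated integration by parts shows that $P(z)e^{-i/z}$ is the sum of a polynomial and of
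$$h(z)=\frac{i^{s-1}}z\int_0^1e^{-iv/z}\cL(v)\,dv .$$
The substitution $t\mapsto1/t$ and the Parseval identity give $\|h\|^2=\int_0^1\cL^2=1/c_s$.

By \eqref{eq:phin}, $\phi_n(z)\to i/z$ uniformly outside each neighbourhood of $0$. Let first $n\to\infty$ and then $\eta\to0$. The function $z^sM_n(z)$ tends first to $z^sB(z)e^{-i/z}$ and then to $P(z)e^{-i/z}$. In each limit the convergence is uniform on a large circle, so the polynomial parts converge. The remainders then converge pointwise on $\R\setminus\{0\}$, and they are dominated by $C/(1+|t|)$ as in \eqref{eq:laurent}. Hence
\begin{equation}\label{eq:sharp}
\lim_{\eta\to0}\lim_{n\to\infty}\|\psi_n^{(s)}\|_2=\|h\|=c_s^{-1/2}.
\end{equation}

Now set
$$\rho_n=\delta_0+(\psi_n)_{[\lambda_n]},\qquad\mu_\pm=\eta\delta_0+(1-\eta)u_{[\eta]}\pm\varepsilon_n\rho_n .$$
For fixed $\eta$ we have $\varepsilon_n|(\psi_n)_{[\lambda_n]}|\le C\lambda_n^{1/2-s}u_{[\eta]}$. As $s\ge1$, $\mu_\pm$ are probability laws for large $n$. Moreover
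$$\limsup_n\|f_\pm^{(s)}\|_2\le\eta^{s+1/2}\|u^{(s)}\|_2+\frac\kappa{1-\eta}\lim_n\|\psi_n^{(s)}\|_2 ,$$
with all norms taken on $(0,\infty)$. If $\kappa<R\sqrt{c_s}$, \eqref{eq:sharp} makes the right side smaller than $R$ for a small fixed $\eta$. Properties (a)--(c) follow as in Step 3.
\end{proof}

\subsection{Proof of Theorem \ref{theo:exact}}
The upper bounds are those of Theorem \ref{theo:upper}.

\step{Step 1: choice of the profile.}
For large $n$, let $T=T_n$ solve $n\omega(T)^2=T^{2s}$. Then $T\to\infty$. On $[1,T]$ the function $L_n(t)=\log(n\omega(t)^2t^{-2s})$ decreases to $0$. In \eqref{eq:layer} we take $\tau_n=-dL_n+2(\log n)\delta_2$. Since $\ell_n(t)\ge\tau_n([|t|,T])$,
\begin{equation}\label{eq:dom}
\ell_n\ge L_n\ \text{ on }[1,T],\qquad\ell_n\ge2\log n\ \text{ on }[-2,2].
\end{equation}

Put $\bar\Lambda_n=\pi^{-1}\int_1^TL_n$. By \eqref{eq:mass} and an integration by parts,
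$$\bar\Lambda_n\le\lambda_n\le(1+\xi)\bar\Lambda_n+O(\log n).$$
We have $\log n=o(\bar\Lambda_n)$, because $L_n(t)/\log n\to1$ for each fixed $t$. Also
$$\bar\Lambda_n\ge\frac T{2\pi}L_n(T/2)\ge\frac T\pi\log\frac{\omega(T/2)}{\omega(T)} .$$
Thus $T=O(\bar\Lambda_n)$, and $T=o(\bar\Lambda_n)$ if $\theta=0$. Proposition \ref{prop:hyp} applies, with the integer $k$ of $(\mathbf A)$.

We next compare $\bar\Lambda_n$ with $\Lambda_n$. If $|\PU|\ge c\,\omega$ at infinity, then $S_n\ge c'e^{L_n}$ on $[t_0,T]$ for some fixed $t_0$ and $c'\in(0,1]$. On this interval $\log(1+S_n)\ge\max(c'L_n,L_n+\log c')$. Therefore $\Lambda_n\ge c'\bar\Lambda_n-O(\log n)$ and $\Lambda_n\ge\bar\Lambda_n-O(T+\log n)$. In the other case allowed by $(\mathbf A)$, Appendix \ref{app:cap} gives $\bar\Lambda_n\sim\Lambda_n$. In both cases,
\begin{equation}\label{eq:compare}
\lambda_n\lesssim\Lambda_n,\qquad\text{and}\qquad\lambda_n\le(1+\xi+o(1))\Lambda_n\ \text{ if }\theta=0 .
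\end{equation}

\step{Step 2: distance between the hypotheses.}
Let $d=g*\rho_n$ and $q=g*(\mu_++\mu_-)/2$. In view of Lemma \ref{lem:lecam}, we bound $\Delta=\varepsilon_n^2\int d^2/q$. By (c), $q(z)\ge c\int_1^\infty g(z-x)x^{-2}dx$. We restrict this integral to the unit interval that starts at $\max(z,0)+x_0+1$. The tail condition then gives $q(z)\ge c(1+|z|)^{-2k}$ on $\R$.

Write $d=d_1+d_2$ with $\Phi_{d_1}=\chi\Phi_d$. Recall that $\varepsilon_n|d|\le q$. Considering separately the points where $|d_1|\ge|d_2|$ and the others, we find
$$\Delta\le2\varepsilon_n\|d_1\|_1+4\varepsilon_n^2\int d_2^2/q .$$
For the first term we use $\|F\|_1\le C(\|\Phi_F\|+\|\Phi_F'\|)$, then (a) and \eqref{eq:dom}:
$$\|d_1\|_1\le\|\check\chi*\rho_n\|_1\le C\bigl(\|\chi\Phi_{\rho_n}\|+\|(\chi\Phi_{\rho_n})'\|\bigr)\le C/n .$$
For the second term, $\Phi_{d_2}=(1-\chi)\PU\Phi_{\rho_n}$ vanishes on $[-1,1]$. By the Parseval identity, (a) and \eqref{eq:dom},
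$$\int\frac{d_2^2}q\lesssim\|\Phi_{d_2}\|^2+\|\Phi_{d_2}^{(k)}\|^2\lesssim\int_1^\infty\omega^2e^{-\ell_n}\le\frac{T^{2s+1}}n+\sum_{j\ge0}2^jT\omega(2^jT)^2\lesssim\frac{T^{2s+1}}n .$$
The last step uses $2\theta^2<1$ and the definition of $T$. We have shown that
$$n\Delta\le C\varepsilon_n+C\kappa^2(T/\lambda_n)^{2s+1}.$$

\step{Step 3: conclusion.}
For a small fixed $\kappa$ we have $n\Delta\le1/8$ eventually. Lemma \ref{lem:lecam} and \eqref{eq:compare} give $\cR_n\ge\varepsilon_n^2/2\gtrsim\Lambda_n^{-(2s+1)}$ on both classes.

If $\theta=0$, then on $\Ws$ every $\kappa<R\sqrt{c_s}$ is allowed, and $n\Delta\to0$. Hence
$$\liminf_n\Lambda_n^{2s+1}\cR_n(\Ws)\ge\kappa^2(1+\xi)^{-(2s+1)} .$$
We let $\kappa\uparrow R\sqrt{c_s}$ and $\xi\downarrow0$.\hfill$\square$

\subsection{Proof of Theorem \ref{theo:super}(i)}
The upper bound follows from Theorem \ref{theo:upper} and \eqref{eq:capS}. For the lower bound we may assume that $a\le1/2$. Let
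$$\Gamma=2+1/a,\qquad T_n=(\Gamma\log n/b)^{1/\gamma},\qquad\tau_n=\Gamma(\log n)\,\delta_{T_n}.$$
Then $\lambda_n\asymp(\log n)^{1+1/\gamma}$, and Proposition \ref{prop:hyp} applies. Let $d=g*\rho_n$. By (a), we have $|\Phi_{\rho_n}|^2\le Cn^{-\Gamma}$ on $[-T_n,T_n]$ and $|\Phi_{\rho_n}|\le C$ elsewhere. Since $|\PU(t)|^2\le e^{-3b|t|^\gamma/2}$ for large $|t|$, it follows that $\|d\|_2^2\le Cn^{-\Gamma}$.

By (b) and the moment condition, $\int|z|^a|d(z)|dz\le C$. Splitting the integral at $|z|=n^{1/a}$ gives
$$\|d\|_1\le(2n^{1/a})^{1/2}\|d\|_2+C/n\lesssim1/n .$$
In Lemma \ref{lem:lecam} we thus have $n\Delta\lesssim\varepsilon_n\to0$, and so $\cR_n\gtrsim\lambda_n^{-(2s+1)}$.\hfill$\square$

\section{Gamma and Laplace noise}\label{sec:gamma}
This section proves Theorem \ref{theo:gamma}. The Gamma density has its singularity at the origin, where the density of $Z$ is small when $\nu>1$. The variance bound \eqref{eq:var} does not see this.

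\subsection{Upper bounds}
For Laplace noise, $\Lambda_n\asymp n^{1/(2s+4)}$ and Theorem \ref{theo:upper} applies. For Gamma noise we use, as \cite{CDRV} do in the Gaussian case, the empirical Laplace transform
$$\hat\Psi(y)=\frac{(1+y)^\nu}n\sum_{j=1}^ne^{-yZ_j},\qquad y\ge1 .$$
Its mean is $p+(1-p)\Phi_f(iy)$. Since $Z\ge U$, its variance is at most $(1+y)^{2\nu}(1+2y)^{-\nu}/n\lesssim y^\nu/n$.

On $\Hs$ we take $\hat\Psi(y)$ as the estimator. Every $h\in\cH$ satisfies $|h(iy)|\le\|h\|/\sqrt{2y}$. With $h=\beta_y\Phi_f$ and \eqref{eq:beta}, this bounds the bias by $2^kRy^{-s-1/2}$, where $k=\lceil s\rceil$.

On $\Ws$, let $G(x)=e^{-x}(1-e^{-x})^s/s!$ and write $G^{(s)}(x)=\sum_{j=1}^{s+1}w_je^{-jx}$. The estimator is $\sum_jw_j\hat\Psi(jy)$. We have $\sum_jw_j=G^{(s)}(0)=1$, and the derivatives of $G$ of lower order vanish at $0$. The bias is therefore at most
$$\Bigl|\int_0^\infty G^{(s)}(yx)f(x)dx\Bigr|=y^{-s}\Bigl|\int_0^\infty G(yx)f^{(s)}(x)dx\Bigr|\le R\|G\|_2\,y^{-s-1/2}.$$
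In both cases the choice $y=n^{1/(2s+1+\nu)}$ gives the announced rate.

\subsection{Lower bounds}
It suffices to treat $\Hs$. Let $\zeta$ be a smooth density supported in $(0,1)$. For an integer $k\ge1$ and a large $y$, put
$$\rho=(\delta_0-\zeta_{[y]})^{*k},\qquad\bar\rho=(\delta_0+\zeta_{[y]})^{*k},\qquad\varepsilon=\kappa y^{-s-1/2},$$
$$\mu_\pm=(1-2^k\varepsilon)\,\frac{\delta_0+\zeta_{[\eta]}}2+\varepsilon(\bar\rho\pm\rho).$$
These are probability laws, since $|\rho|\le\bar\rho$. By \eqref{eq:dil}, their normalised continuous parts belong to $\Hs$ for small $\eta$ and $\kappa$. In Lemma \ref{lem:lecam} we have $q\ge g/4$, so that $\Delta\le4\varepsilon^2\int d^2/g$ with $d=g*\rho$.

The value $d(z)$ is an average of $k$-th order differences of $g$ with steps at most $1/y$. Whenever $g$ is smooth on $[z-k/y,z]$, we thus have $|d(z)|\le y^{-k}\sup_{[z-k/y,z]}|g^{(k)}|$.

For Gamma noise take $k>\nu/2$. Since $\nu\ge1$, we have $g(z-x)\le e^xg(z)$ for $x\ge0$, and so $|d|\le Cg$ everywhere. For $z\ge2k/y$ we have $|d(z)|\le Cy^{-k}(1+z^{-k})g(z)$. Hence
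$$\int\frac{d^2}g\lesssim\int_0^{2k/y}g+y^{-2k}\int_{2k/y}^\infty(1+z^{-2k})g(z)dz\lesssim y^{-\nu}.$$
For Laplace noise take $k=2$. Then $|d|\le C/y$ on $[0,2/y]$, because $g$ is Lipschitz, and $|d|\le Cy^{-2}g$ elsewhere. Hence $\int d^2/g\lesssim y^{-3}$.

We choose $y=n^{1/(2s+1+\nu)}$ in the first case and $y=n^{1/(2s+4)}$ in the second. For small $\kappa$ we get $n\Delta\le1/8$, and Lemma \ref{lem:lecam} yields $\cR_n\ge\varepsilon^2/2$.\hfill$\square$

\appendix
\section{Technical results}

\subsection{Two-point inequality}
The following is a standard form of Le Cam's method; see \cite[Chapter 2]{Tsy}.

\begin{lem}\label{lem:lecam}
Let $\mu_\pm=p_\pm\delta_0+(1-p_\pm)f_\pm$ with $f_\pm\in\mathbf F$. Suppose that $\mu_+-\mu_-=2\varepsilon\rho$ with $\rho(\{0\})=1$. Put $d=g*\rho$, $q=g*(\mu_++\mu_-)/2$ and $\Delta=\varepsilon^2\int_{q>0}d^2/q$. Then $\varepsilon|d|\le q$, $\Delta\le\varepsilon\|d\|_1$, and
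$$\cR_n(\mathbf F)\ge\varepsilon^2\bigl(1-\sqrt{2n\Delta}\bigr).$$
\end{lem}

\begin{proof}
The two densities of $Z$ are $q_\pm=q\pm\varepsilon d\ge0$, which gives the first two claims. Next, $\int(\sqrt{q_+}-\sqrt{q_-})^2\le\int(q_+-q_-)^2/(q_++q_-)=2\Delta$. The total variation distance between the two laws of the sample is therefore at most $\sqrt{2n\Delta}$. Finally, $(x-p_+)^2+(x-p_-)^2\ge2\varepsilon^2$ for every $x$. We integrate this inequality, with $x=\hat p$, against the minimum of the two joint densities.
\end{proof}

\subsection{Capacity of a supersmooth noise}\label{app:cap}
Assume $(\mathbf S)$. The interval $[-1,1]$ contributes $O(\log n)$ to \eqref{eq:cap}. Outside it, substitute $t=x(\log n)^{1/\gamma}$. For $x\ne0$,
$$\frac{\log(1+S_n(t))}{\log n}\longrightarrow(1-2b|x|^\gamma)_+ .$$
For $|t|\ge1$ we have $S_n(t)\le Cne^{-b|t|^\gamma}$ with $C\ge1$. For $n\ge3$, the left side is thus dominated by the integrable function $\log(1+Ce^{1-b|x|^\gamma})$. The limit has integral $2(2b)^{-1/\gamma}\gamma/(\gamma+1)$, which proves \eqref{eq:capS}.

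The same argument gives the same equivalent if $S_n$ is multiplied by fixed powers of $|t|$, $1+t^2$ or $\log n$. It also applies to $\bar\Lambda_n$ when $\log\omega(t)\sim-bt^\gamma$.

\end{document}
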